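\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\D}{\Diamond}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\dom}{\mathfrak{d}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\QKdec}{\mathbf{QK}^{\mathit{dec}}}
\newcommand{\QLdec}{\mathbf{QL}^{\mathit{dec}}}
\newcommand{\QLvar}{\mathbf{QL}^{\mathit{var}}}
\newcommand{\QMLtwo}{\mathcal{QML}^2}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\fv}{\mathsf{fv}}
\newcommand{\md}{\mathsf{md}}
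\newcommand{\last}{\mathsf{last}}
\newcommand{\cut}{{\downarrow}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Decidability without monodicity: the equality-free two-variable fragment of $\mathbf{QK}$ over decreasing domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-variable fragments of the standard first-order modal logics are undecidable over constant and over expanding domains. The usual remedy is monodicity, which allows at most one free variable under a modal operator. We study decreasing domains under the product semantics, in which a modal operator ranges over the accessible worlds where the values of its free variables still exist. We prove that the whole two-variable fragment of quantified $\K$, $\mathbf{D}$ and $\mathbf{T}$, without equality, counting or constants, then has the exponential finite model property and is \NExpTime-complete. The problem becomes undecidable if equality or the quantifier `at most one' is added, and it is undecidable for the other twelve logics of the modal cube. For $\mathbf{K4}$, $\mathbf{D4}$ and $\mathbf{S4}$ we show that the guarded fragment is decidable under the same semantics, again without monodicity. As an application, the three-dimensional decreasing product of $\K$ with $\Sfive\times\Sfive$ is \NExpTime-complete.
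\end{abstract}

\section{Introduction}

The two-variable fragment of classical first-order logic has the exponential finite model property and a \NExpTime-complete satisfiability problem~\cite{GKV97}. A single modal operator is enough to destroy decidability. Gabbay and Shehtman~\cite{GS93} proved this over constant domains. Kontchakov, Kurucz and Zakharyaschev~\cite{KKZ05} proved it over expanding domains, for every logic that has a frame in which some world has infinitely many successors. For logics such as $\K$, $\mathbf{T}$ and $\mathbf{S4}$, one monadic predicate symbol suffices~\cite{RS19}. None of these results needs equality.

The search for decidable fragments has therefore concentrated on limiting the interaction of quantifiers and modalities. \emph{Bundled} fragments allow them to occur only in fixed combinations~\cite{PRW18}. \emph{Monodic} fragments allow at most one free variable in the scope of a modality~\cite{WZ01}. Artale et al.~\cite{AHKMW25} recently showed that the monodic two-variable fragment over $\K$ and $\Sfive$ stays decidable even with counting quantifiers. Monodicity, however, prevents us from following a \emph{relation} from one world to another. It excludes, for example:
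\begin{itemize}
\item \emph{``No new link can appear''}:\\ $\forall x\forall y\big(\D\mathsf{Link}(x,y)\to\mathsf{Link}(x,y)\big)$;
\item \emph{``Any two servers can survive, linked, in a state where every survivor has a backup''}:\\ $\forall x\forall y\,\D\big(\mathsf{Link}(x,y)\land\forall x\exists y\,\mathsf{Backup}(x,y)\big)$.
\end{itemize}

Our starting point is Hampson's study~\cite{H18} of one-variable fragments with counting over constant, expanding and decreasing domains. He observes that different branches of a decreasing model need have no objects in common, and suggests that this may lower the complexity of the one-variable fragment. He also proposes looking beyond one variable.

We show that, with two variables, this independence of the branches restores decidability. Over decreasing domains, with the semantics of~\cite{HK15} that corresponds to decreasing products of modal logics, the equality-free and counting-free two-variable fragment of $\mathbf{QK}$ has the same complexity as its classical counterpart. No restriction is placed on the use of modalities. To our knowledge, the full two-variable fragment has not previously been shown decidable over any of the three usual kinds of domain. The nearest positive result we know concerns a different language, two-variable term-modal logic, in which the modalities are indexed by variables~\cite{PR19}.

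We also locate the limits of this result, and obtain a second decidable non-monodic fragment over transitive frames, where the first one fails. Table~\ref{tab} gives an overview.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|l|}
\hline
Fragment & Logics & Satisfiability\\
\hline\hline
Two variables & $\K,\mathbf{D},\mathbf{T}$ & \NExpTime-complete (Thm.~\ref{thm:main})\\
Two variables and $\exists_{\le1}$ & all of the cube & undecidable (Thm.~\ref{thm:count})\\
Two variables and $=$ & all of the cube & undecidable (Cor.~\ref{cor:eq})\\
Two variables & rest of the cube & undecidable (Thm.~\ref{thm:cube})\\
Guarded, with $=$ & $\mathbf{K4},\mathbf{D4},\mathbf{S4}$ & decidable (Thm.~\ref{thm:guarded})\\
\hline
\end{tabular}
\caption{Non-monodic fragments over decreasing domains, under the semantics of Section~\ref{sec:sem}}\label{tab}
\end{table}

The proof uses quasimodels~\cite{WZ01,GKWZ03,H18}, but labels each \emph{pair} of objects with its whole history along a branch. Witnesses are arranged cyclically, an idea from the classical finite model constructions of~\cite{G33,GKV97}. We organise them by a paradoxical tournament, a device used for Maslov's class by Fiuk, Kiero\'nski and Michielini~\cite{FKM24}. The new difficulty is that a witness for a pair is an entire model, which must fit inside the current domain and whose own pairs need witnesses in turn. We let many pairs share one such model. Each modal level then multiplies the size of the domain by a fixed exponential factor.

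\subsection{Outline of paper}

Section~\ref{sec:prelim} fixes the language and semantics. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:count} deals with counting and equality, and Section~\ref{sec:frames} with the other frame classes and the guarded fragment. Section~\ref{sec:prod} gives the application to products, and Section~\ref{sec:disc} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-order modal languages}

Formulas are given by the grammar
\[
\phi\ ::=\ P(z_1,\dots,z_r)\ \mid\ \neg\phi\ \mid\ (\phi_1\land\phi_2)\ \mid\ \D\phi\ \mid\ \exists z\,\phi,
\]
with the usual abbreviations, including $\Box=\neg\D\neg$. There are no constants or function symbols. Equality and the counting quantifier $\exists_{\le1}$ (`there is at most one') are present only where we say so. We write $\fv(\phi)$ for the set of free variables of $\phi$ and $\md(\phi)$ for its modal depth. The \emph{two-variable fragment} $\QMLtwo$ consists of the formulas built from unary and binary predicate symbols and the variables $x,y$.

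The \emph{modal cube} consists of the fifteen propositional logics obtained from $\K$ by adding any of the axioms for seriality ($\mathbf D$), reflexivity ($\mathbf T$), symmetry, transitivity and the Euclidean property.

\subsection{Semantics}\label{sec:sem}

A \emph{model} $\M=(W,R,D,\dom,\I)$ consists of a frame $(W,R)$, a set $D$, a non-empty domain $\dom(w)\subseteq D$ for each $w\in W$, and a relation $\I(w,P)$ on $\dom(w)$ for each predicate symbol $P$. It is \emph{decreasing} if $wRv$ implies $\dom(v)\subseteq\dom(w)$, \emph{expanding} if $wRv$ implies $\dom(w)\subseteq\dom(v)$, and has \emph{constant domain} if $\dom(w)=D$ for all $w$.

The relation $\M,w\models^g\phi$ is defined when $g$ maps $\fv(\phi)$ into $\dom(w)$. Atoms and Boolean connectives are treated as usual, quantifiers range over $\dom(w)$, and
\begin{equation}\label{eq:dia}
\M,w\models^g\D\psi\iff
\begin{array}{l}\M,v\models^g\psi\text{ for some $v$ such that}\\ wRv\text{ and }g(\fv(\psi))\subseteq\dom(v).\end{array}
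\end{equation}
We write $\models^{a,b}$ for the assignment $x\mapsto a$, $y\mapsto b$. A formula is \emph{satisfiable with respect to $\QLdec$} if it holds at some world, under some assignment, in a decreasing model based on a frame for $\bfL$. For $\QLvar$, no condition is placed on the domains.

\begin{remark}
The proviso $g(\fv(\psi))\subseteq\dom(v)$ is automatic over constant and expanding domains. Over decreasing domains it is the one used, for one variable, by Hampson and Kurucz~\cite[Section~2.2]{HK15}. It is not printed in~\cite[Section~2.2]{H18}, but the correspondence with decreasing products in~\cite[Section~7]{H18} relies on it. It is essential here. Without it, the sentence $\forall x\,\Box E(x)$ would force every successor to retain the whole domain, so decreasing models would simulate constant ones and inherit their undecidability.
\end{remark}

\section{Logics with two variables over decreasing domains}\label{sec:main}

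\begin{theorem}\label{thm:main}
Let $\bfL\in\{\K,\mathbf D,\mathbf T\}$. Every $\QMLtwo$-formula that is satisfiable with respect to $\QLdec$ has such a model of exponential size, and the satisfiability problem is \NExpTime-complete. The same holds for $\QLvar$.
\end{theorem}

We derive this from the following bound for $\QKdec$.

\begin{theorem}\label{thm:fmp}
Let $\phi\in\QMLtwo$ have $n$ distinct subformulas and modal depth $m$. If $\phi$ is satisfiable with respect to $\QKdec$, then it is satisfied at the root of a decreasing model whose frame is an irreflexive, intransitive tree of depth at most $m$, with
\[
|D|\le 2^{O(n(m+1)^2)}\qquad\text{and}\qquad |W|\le 2^{O(n(m+1)^3)}.
\]
\end{theorem}

We may assume that \emph{both variables are free in every subformula $\D\psi$ of $\phi$}. Indeed, let $\top_{xy}$ be $P(x,y)\lor\neg P(x,y)$, and let $\bar z$ list those of $x,y$ that are not free in $\psi$. Domains are non-empty, so $\D\psi$ is equivalent to $\exists\bar z\,\D(\psi\land\top_{xy})$ in decreasing models. The two formulas have the same free variables, so one may replace the other in any context. This leaves $m$ unchanged and increases $n$ by at most a constant factor.

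Let $\Sigma$ consist of the subformulas of $\phi$ together with the atom $P(x)$ or $P(x,y)$ for each predicate symbol $P$ of $\phi$. From now on $n=|\Sigma|$. Fix a decreasing model $\M=(W,R,D,\dom,\I)$, of any size, in which $\phi$ is satisfied at a world $w_0$.

\begin{definition}[Types and histories]
For $a,b\in\dom(w)$, let
\[
\tp_w(a,b)=\{\psi\in\Sigma:\M,w\models^{a,b}\psi\}.
\]
A \emph{path of length $k$}, where $k\le m$, is a sequence $\pi=(w_0,\dots,w_k)$ starting at $w_0$ with $w_iRw_{i+1}$ for $i<k$. Any $a,b\in\dom(w_k)$ exist at every world of $\pi$, and their \emph{history} is
\[
h_\pi(a,b)=\big(\tp_{w_i}(a,b),\ \tp_{w_i}(b,a),\ \tp_{w_i}(a,a),\ \tp_{w_i}(b,b)\big)_{i\le k}.
\]
Let $H_\pi=\{h_\pi(a,b):a,b\in\dom(w_k)\}$, so that $|H_\pi|\le2^{4n(m+1)}$.
\end{definition}

A history $h=h_\pi(a,b)$ determines
\[
h^{-1}=h_\pi(b,a),\qquad h^\circ=h_\pi(a,a),\qquad \last(h)=\tp_{w_k}(a,b).
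\]
We call $h$ \emph{diagonal} if $h=h^\circ$. If the path $\pi v$ extends $\pi$ by one world, then deleting the last entry gives a map $\cut\colon H_{\pi v}\to H_\pi$, which commutes with $(\cdot)^{-1}$ and $(\cdot)^\circ$.

\begin{definition}[Quasistates]
A \emph{labelled set} for $\pi$ is a pair $(X,\lambda)$, where $X$ is finite and non-empty and $\lambda\colon X^2\to H_\pi$ satisfies
\begin{enumerate}[label=\textbf{(qs\arabic*)},leftmargin=4em]
\item $\lambda(e',e)=\lambda(e,e')^{-1}$ and $\lambda(e,e)=\lambda(e,e')^\circ$, for all $e,e'\in X$.
\end{enumerate}
It is a \emph{quasistate} if, in addition,
\begin{enumerate}[label=\textbf{(qs\arabic*)},leftmargin=4em,start=2]
\item for all $e\in X$ and $h\in H_\pi$ with $h^\circ=\lambda(e,e)$, there is $e'\in X$ with $\lambda(e,e')=h$.
\end{enumerate}
\end{definition}

\begin{definition}[Quasimodels]
We define quasimodels by downward induction on the length $k$ of $\pi$. A \emph{quasimodel} for $\pi$ is a triple $\Q=(X,\lambda,\mathcal S)$, where $(X,\lambda)$ is a quasistate for $\pi$ and $\mathcal S$ is a finite family of quasimodels, each for some path of the form $\pi v$. If $k=m$ then $\mathcal S$ is empty. If $k<m$ we require:
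\begin{enumerate}[label=\textbf{(qm\arabic*)},leftmargin=4em]
\item \emph{(coherence)} if $(X',\lambda',\mathcal S')\in\mathcal S$, then $X'\subseteq X$ and $\cut\lambda'(e,e')=\lambda(e,e')$ for all $e,e'\in X'$;
\item \emph{(saturation)} if $e,e'\in X$ and $\D\psi\in\last(\lambda(e,e'))$, then there is $(X',\lambda',\mathcal S')\in\mathcal S$ with $e,e'\in X'$ and $\psi\in\last(\lambda'(e,e'))$.
\end{enumerate}
\end{definition}

Unfolding the definition, a quasimodel is a finite tree in which each node $u$ carries a path $\pi_u$ and a quasistate $(X_u,\lambda_u)$ for that path.

\begin{lemma}\label{lem:truth}
Let $\Q=(X,\lambda,\mathcal S)$ be a quasimodel for the path $(w_0)$ such that $\lambda$ is onto $H_{(w_0)}$. Then $\phi$ is satisfied at the root of a decreasing model whose frame is the tree of $\Q$ and whose set of objects is $X$.
\end{lemma}

\begin{proof}
Define $\M'$ on the tree of $\Q$ by taking $\dom'(u)=X_u$ and
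\begin{align*}
\I'(u,P)&=\{e: P(x)\in\last(\lambda_u(e,e))\}&&\text{for unary }P,\\
\I'(u,P)&=\{(e,e'): P(x,y)\in\last(\lambda_u(e,e'))\}&&\text{for binary }P.
\end{align*}
This model is decreasing by (qm1). We claim that
\begin{equation}\tag{I.H.}
\M',u\models^{e,e'}\psi\iff\psi\in\last(\lambda_u(e,e'))
\end{equation}
for all nodes $u$ of depth $k$, all $e,e'\in X_u$, and all $\psi\in\Sigma$ with $\md(\psi)\le m-k$.

Let $\pi=\pi_u$ end in $w$, and choose $a,b\in\dom(w)$ with $\lambda_u(e,e')=h_\pi(a,b)$. By (qs1), the labels of $(e',e)$, $(e,e)$ and $(e',e')$ are the histories of $(b,a)$, $(a,a)$ and $(b,b)$. This gives the claim for atoms. The Boolean cases are immediate.

\begin{itemize}
\item[--] \emph{Case $\psi=\exists y\,\xi$.} Suppose that $\M',u\models^{e,f}\xi$, and write $\lambda_u(e,f)=h_\pi(a',c)$. By induction $\xi\in\tp_w(a',c)$. Hence
\[
\psi\in\tp_w(a',a')=\last(\lambda_u(e,e))=\tp_w(a,a),
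\]
and so $\psi\in\tp_w(a,b)$, since $y$ is not free in $\psi$. Conversely, suppose that $\xi\in\tp_w(a,c)$ for some $c$. By (qs2) there is $f\in X_u$ with $\lambda_u(e,f)=h_\pi(a,c)$, and then $\M',u\models^{e,f}\xi$ by induction.

\item[--] \emph{Case $\psi=\exists x\,\xi$.} This is symmetric, by (qs1).

\item[--] \emph{Case $\psi=\D\xi$.} Here $k<m$, and the implication from right to left follows from (qm2). Conversely, suppose that $\M',u\models^{e,e'}\D\xi$. Both variables are free in $\xi$, so some child $u'$ of $u$ has $e,e'\in X_{u'}$ and $\M',u'\models^{e,e'}\xi$. Write $\pi_{u'}=\pi v$ and $\lambda_{u'}(e,e')=h_{\pi v}(a',b')$. By induction $\xi\in\tp_v(a',b')$, so $\D\xi\in\tp_w(a',b')$. By (qm1), this type is $\last(\lambda_u(e,e'))$.
\end{itemize}
Since $\lambda$ is onto, $\phi\in\last(\lambda(e,e'))$ for some $e,e'\in X$, and the lemma follows.
\end{proof}

The language has neither equality nor counting, and accordingly the elements of a quasimodel can be duplicated.

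\begin{lemma}\label{lem:clone}
Let $\Q=(X,\lambda,\mathcal S)$ be a quasimodel for $\pi$, and let $f\colon Z\to X$ be a surjection from a finite set. There is a quasimodel $f^*\Q$ for $\pi$, with the same underlying tree, whose root carries the set $Z$ with the labels $(z,z')\mapsto\lambda(f(z),f(z'))$.
\end{lemma}

\begin{proof}
Give each node $u$ the set $f^{-1}(X_u)$ and the labels $\lambda_u(f(z),f(z'))$. Conditions (qs1), (qm1) and (qm2) for $z,z'$ follow from the same conditions for $f(z),f(z')$. Non-emptiness and (qs2) follow because $f$ maps $f^{-1}(X_u)$ onto $X_u$.
\end{proof}

It remains to construct a small quasimodel. Put
\[
\Delta=(n+1)2^{4n(m+1)},\qquad p=\lceil\log_2(28\Delta)\rceil,\qquad \ell=4(m+1)p,
\]
and let $N_k=2(14\Delta\ell)^{m+1-k}$ for $k\le m+1$. Since $m+1\le p$, we have $\ell\le4p^2\le2^{3p}$. Therefore
\begin{equation}\label{eq:size}
N_k\ \le\ (28\Delta\ell)^{m+1}\ \le\ 2^{4p(m+1)}\ =\ 2^\ell.
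\end{equation}

\begin{lemma}\label{lem:small}
Every path $\pi$ of length $k\le m$ has a quasimodel $(X,\lambda,\mathcal S)$ such that $\lambda$ is onto $H_\pi$, $|X|\le N_k$, and every node has at most $n4^\ell$ children.
\end{lemma}

\begin{proof}
We use downward induction on $k$. Let $w$ be the last world of $\pi$. We first collect the finite configurations that are needed as witnesses. We then build $X$ from copies of them, and finally attach the successors.

\paragraph{Step 1)}
A \emph{pattern} $\delta$ is a labelled set $(Y_\delta,\lambda_\delta)$ for $\pi$ with two distinguished, possibly equal, elements $c_\delta,d_\delta$. We select patterns of two kinds.
\begin{enumerate}[label=(\alph*)]
\item For each $h\in H_\pi$, take a two-element set $\{c_\delta,d_\delta\}$ with $\lambda_\delta(c_\delta,d_\delta)=h$. The other three labels are given by (qs1).

\item Suppose that $k<m$. For each $h\in H_\pi$ and each $\D\psi\in\last(h)$, choose $a,b\in\dom(w)$ with $h=h_\pi(a,b)$, taking $a=b$ if $h$ is diagonal. Choose $v$ with $wRv$, $a,b\in\dom(v)$ and $\psi\in\tp_v(a,b)$. Let $\Q_\delta=(Y_\delta,\lambda^+_\delta,\mathcal S_\delta)$ be the quasimodel for $\pi v$ given by the induction hypothesis. Since $\lambda^+_\delta$ is onto, there are $c_\delta,d_\delta\in Y_\delta$ with
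\[
\lambda^+_\delta(c_\delta,d_\delta)=h_{\pi v}(a,b).
\]
If $h$ is diagonal, then $(c_\delta,c_\delta)$ has this same label by (qs1), and we take $d_\delta=c_\delta$. Put $\lambda_\delta=\cut\lambda^+_\delta$. Then $(Y_\delta,\lambda_\delta)$ is a labelled set for $\pi$ with $\lambda_\delta(c_\delta,d_\delta)=h$.
\end{enumerate}
We have selected at most $\Delta$ patterns, each with at most $N_{k+1}$ elements.

\paragraph{Step 2)}
For $j,j'\in\mathbb Z_7$, write $j\to j'$ if $j'-j\in\{1,2,4\}$. This relation is irreflexive and asymmetric. Every element of $\mathbb Z_7$ is a difference of two elements of $\{1,2,4\}$, so
\begin{equation}\label{eq:tour}
\text{for all $j_1,j_2\in\mathbb Z_7$ there is $j$ with $j_1\to j$ and $j_2\to j$.}
\end{equation}

Let $X$ be the disjoint union of \emph{blocks} $B(j,\delta,i,\beta)$, one for each $j\in\mathbb Z_7$, selected pattern $\delta$, $i<\ell$ and $\beta\in\{0,1\}$. The block $B(j,\delta,i,\beta)$ is a copy of $Y_\delta$, and its elements have \emph{colour} $j$. Thus $|X|\le14\Delta\ell N_{k+1}=N_k$. By~\eqref{eq:size}, we can give the elements of $X$ distinct codes in $\{0,1\}^\ell$. Let $e[i]$ be the $i$th bit of the code of $e$. If $e$ is a copy of $z\in Y_\delta$, put $\chi(e)=\lambda_\delta(z,z)$.

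Let $e$ have colour $j'$, and let $B=B(j,\delta,i,\beta)$ be a block with $j'\to j$. The \emph{candidate} for $e$ in $B$ is the copy of $c_\delta$ if $e[i]=\beta$, and the copy of $d_\delta$ otherwise. If this candidate $z$ satisfies $\chi(z)=\chi(e)$, we say that $e$ \emph{imitates $z$ in $B$}. Define $\lambda$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Within each block, copy the labels of its pattern. In particular, $\lambda(e,e)=\chi(e)$.
\item If $e$ imitates $z$ in $B$, put $\lambda(e,z')=\lambda(z,z')$ and $\lambda(z',e)=\lambda(z',z)$ for every $z'\in B$, including $z'=z$.
\item For each remaining unordered pair $\{e,e'\}$, choose $a,b\in\dom(w)$ with $\chi(e)=h_\pi(a,a)$ and $\chi(e')=h_\pi(b,b)$. Put $\lambda(e,e')=h_\pi(a,b)$ and $\lambda(e',e)=h_\pi(b,a)$.
\end{enumerate}
No pair is labelled twice. Indeed, the two elements of a pair labelled in (ii) have different colours, so (i) does not apply. By asymmetry, their colours determine which of them is the imitator. The other element determines the block, and the imitator has only one candidate there.

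Condition (qs1) holds in all three cases; in (ii) this is because $\chi(e)=\chi(z)$. The patterns of kind (a) make $\lambda$ onto. Moreover, every selected pattern $\delta$ has the following two properties.
\begin{enumerate}[label=\textbf{(ext\arabic*)},leftmargin=4em]
\item If $\chi(e)=\lambda_\delta(c_\delta,c_\delta)$, then $e$ imitates the copy of $c_\delta$ in some block with pattern $\delta$.
\item If also $e'\ne e$ and $\chi(e')=\lambda_\delta(d_\delta,d_\delta)$, then the block can be chosen so that $e'$ imitates the copy of $d_\delta$ in it.
\end{enumerate}
For (ext2), apply~\eqref{eq:tour} to the colours of $e$ and $e'$ to obtain $j$, choose $i$ with $e[i]\ne e'[i]$, and take the block $B(j,\delta,i,e[i])$. For (ext1), take $B(j'+1,\delta,0,e[0])$, where $j'$ is the colour of $e$.

Now suppose that $h^\circ=\lambda(e,e)$, and apply (ext1) to the pattern of kind (a) for $h$. By (ii), the copy $e'$ of $d_\delta$ in the resulting block satisfies $\lambda(e,e')=h$. Hence (qs2) holds, and $(X,\lambda)$ is a quasistate. If $k=m$, we are done.

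\paragraph{Step 3)}
Suppose that $k<m$. Consider any $e,e'\in X$ and any $\D\psi\in\last(h)$, where $h=\lambda(e,e')$. Let $\delta$ be the pattern of kind (b) for $h$ and $\D\psi$. Since $\lambda_\delta(c_\delta,d_\delta)=h$, condition (qs1) gives
\[
\chi(e)=\lambda_\delta(c_\delta,c_\delta)\qquad\text{and}\qquad\chi(e')=\lambda_\delta(d_\delta,d_\delta).
\]
There is a block $B$ with pattern $\delta$ in which $e$ imitates the copy of $c_\delta$ and $e'$ imitates the copy of $d_\delta$. For $e\ne e'$, this is (ext2). For $e=e'$, the history $h$ is diagonal, so $c_\delta=d_\delta$ and (ext1) suffices. Neither $e$ nor $e'$ lies in $B$, since their colours differ from that of $B$.

Let $Z=B\cup\{e,e'\}$. Extend the natural bijection $B\to Y_\delta$ to a surjection $f\colon Z\to Y_\delta$ by taking $f(e)=c_\delta$ and $f(e')=d_\delta$. Then
\begin{equation}\label{eq:agree}
\lambda(z,z')=\lambda_\delta(f(z),f(z'))\qquad\text{for all }z,z'\in Z.
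\end{equation}
This follows from (i) if both arguments lie in $B$, and from (ii) if exactly one does. If neither does, it follows from $\lambda(e,e')=h=\lambda_\delta(c_\delta,d_\delta)$ and (qs1).

Put the quasimodel $f^*\Q_\delta$ of Lemma~\ref{lem:clone} into $\mathcal S$. It satisfies (qm1) by~\eqref{eq:agree}. It witnesses (qm2) for $e,e'$ and $\D\psi$, because $\psi\in\last(\lambda_\delta^+(c_\delta,d_\delta))$.

Doing this for all $e,e'$ and $\D\psi$ gives a quasimodel for $\pi$. Its root has at most $n|X|^2\le n4^\ell$ children. The other nodes satisfy the same bound, since $f^*\Q_\delta$ has the same tree as $\Q_\delta$.
\end{proof}

Apply Lemma~\ref{lem:small} to the path $(w_0)$, and then Lemma~\ref{lem:truth}. The resulting model has at most $2^\ell$ objects and $(n4^\ell+1)^m$ worlds. Since $\ell=O(n(m+1)^2)$, this proves Theorem~\ref{thm:fmp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
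We may assume that $\phi$ is a sentence. We first extend Theorem~\ref{thm:fmp} to $\mathbf{QK}^{\mathit{var}}$. For a fresh unary symbol $E$, let $(\cdot)^E$ fix atoms, commute with Boolean connectives, and satisfy
\[
(\exists z\,\psi)^E=\exists z\big(E(z)\land\psi^E\big),\qquad
(\D\psi)^E=\D\Big(\exists x\,E(x)\land\bigwedge_{z\in\fv(\psi)}E(z)\land\psi^E\Big).
\]
Given a model $\M$, obtain $\M^E$ by deleting the worlds where $E$ is empty and restricting every other world to the extension of $E$. By induction, $\M^E,w\models^g\psi$ if and only if $\M,w\models^g\psi^E$, whenever the left side is defined. Every model is of the form $\M^E$ for some constant domain model $\M$. So $\phi$ is satisfiable with respect to $\mathbf{QK}^{\mathit{var}}$ if and only if $\exists x\,E(x)\land\phi^E$ is satisfiable with respect to $\QKdec$. A small tree model of the latter yields one of $\phi$.

The next two arguments apply to both kinds of domain. For $\mathbf D$, let $\top$ be a valid non-modal sentence, and take a small tree model of $\phi\land\bigwedge_{k<m}\Box^k\D\top$. Making its nodes of depth $m$ reflexive gives a serial model of $\phi$.

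For $\mathbf T$, obtain $\phi^+$ by replacing each $\D\psi$ with $\psi\lor\D\psi$, working from the inside out. Then $\phi^+$ has $O(n)$ distinct subformulas and modal depth $m$. It holds at a world exactly when $\phi$ holds there in the reflexive closure of the model. Thus a reflexive model of $\phi$ satisfies $\phi^+$, and the reflexive closure of a small model of $\phi^+$ satisfies $\phi$.

In every case we can guess a model of exponential size and evaluate each subformula at every world and pair of objects. This gives the upper bound. For the lower bound, the modality-free part of $\QMLtwo$ contains the standard translation of $\Sfive\times\Sfive$, whose satisfiability problem is \NExpTime-hard~\cite{M99}.
\end{proof}

\section{Logics with counting quantifiers or equality}\label{sec:count}

Counting quantifiers do not affect the decidability of the one-variable fragment~\cite{H18} or of the monodic two-variable fragment~\cite{AHKMW25} of $\mathbf{QK}$. For the full two-variable fragment over decreasing domains, counting up to one is already too much.

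A \emph{tiling system} is a finite set $\mathsf T$ with relations $\mathsf H,\mathsf V\subseteq\mathsf T^2$. A \emph{tiling} is a map $\tau\colon\mathbb N^2\to\mathsf T$ with $(\tau(i,j),\tau(i+1,j))\in\mathsf H$ and $(\tau(i,j),\tau(i,j+1))\in\mathsf V$ for all $i,j$. The existence of a tiling is undecidable~\cite{B66}. By K\H{o}nig's lemma, a tiling exists if every finite square can be tiled. We use a unary symbol $C_t$ for each $t\in\mathsf T$. Note also that a universal frame $(W,W^2)$ is a frame for every logic of the cube.

\begin{theorem}\label{thm:count}
For every $\bfL$ in the modal cube, satisfiability with respect to $\QLdec$ is undecidable for $\QMLtwo$ extended by $\exists_{\le1}$. This holds even for sentences of modal depth one with only unary predicate symbols.
\end{theorem}

\begin{proof}
As in Kripke's trick~\cite{K62}, we define binary relations from unary ones:
\begin{align*}
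\mathit{right}(x,y)&:=\D\big((A_{00}(x)\land A_{10}(y))\lor(A_{01}(x)\land A_{11}(y))\big),\\
\mathit{up}(x,y)&:=\D\big((A_{00}(x)\land A_{01}(y))\lor(A_{10}(x)\land A_{11}(y))\big).
\end{align*}
Let $\theta$ be the conjunction of $\forall x\bigvee_{t}C_t(x)$ and the following sentences:
\begin{align}
&\forall x\,\D\big(A_{00}(x)\land\exists x\,A_{10}(x)\land\exists x\,A_{01}(x)\land\exists x\,A_{11}(x)\big),\label{eq:sq}\\
&\forall x\big(\exists_{\le1}y\ \mathit{right}(x,y)\land\exists_{\le1}y\ \mathit{up}(x,y)\big),\label{eq:fun}\\
&\forall x\forall y\,\neg\big(\mathit{right}(x,y)\land C_s(x)\land C_t(y)\big)\quad\text{for }(s,t)\notin\mathsf H,\notag\\
&\forall x\forall y\,\neg\big(\mathit{up}(x,y)\land C_s(x)\land C_t(y)\big)\quad\text{for }(s,t)\notin\mathsf V.\notag
\end{align}

Suppose that $\theta$ holds at $w$ in a decreasing model. The witnesses in~\eqref{eq:sq} belong to $\dom(w)$. So, by~\eqref{eq:sq} and~\eqref{eq:fun}, $\mathit{right}$ and $\mathit{up}$ define commuting total functions $f_1,f_2$ on $\dom(w)$. Fix $a\in\dom(w)$, and let $\tau(i,j)$ be any $t$ such that $C_t$ holds of $f_1^if_2^j(a)$ at $w$. Then $\tau$ is a tiling.

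Conversely, given a tiling $\tau$, take the universal frame on $\mathbb N^2$ with constant domain $\mathbb N^2$. At the world $(i,j)$, interpret $A_{qr}$ as $\{(i+q,j+r)\}$ and $C_t$ as $\tau^{-1}(t)$. Then $\theta$ holds at every world.
\end{proof}

For equality we use the \emph{G\"odel class}. It consists of the classical sentences $\forall z_1\forall z_2\exists z_3\cdots\exists z_r\,\alpha$ with $\alpha$ quantifier-free. Although these may have many variables, two suffice once a modality is available.

\begin{proposition}\label{prop:godel}
Let $\gamma$ be a sentence of the G\"odel class with unary and binary predicate symbols, possibly with equality. One can compute a two-variable sentence $\gamma^\D$ of modal depth one, using equality only if $\gamma$ does, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\gamma^\D$ holds at $w$ in a decreasing model, then $\gamma$ holds at $w$;
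\item if $\gamma$ is satisfiable, then $\gamma^\D$ holds in a constant domain model on a universal frame.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha$ in negation normal form. Write each of its literals as $\kappa(z_i,z_j)$, where $\kappa(x,y)$ is a literal with variables among $x,y$. Take fresh unary symbols $A_1,\dots,A_r$, and obtain $\alpha^*$ by replacing each $\kappa(z_i,z_j)$ with $\forall x\forall y(A_i(x)\land A_j(y)\to\kappa(x,y))$. Let $\gamma^\D$ be
\[
\bigwedge_\kappa\forall x\forall y(\D\kappa\to\kappa)\ \land\ \forall x\forall y\,\D\Big(A_1(x)\land A_2(y)\land\bigwedge_{i\ge3}\exists x\,A_i(x)\land\alpha^*\Big).
\]
For (i), let $a_1,a_2\in\dom(w)$, take a successor $v$ given by the second conjunct, and choose $a_i\in\I(v,A_i)\subseteq\dom(w)$ for $i\ge3$. If the replacement of $\kappa(z_i,z_j)$ holds at $v$, then $\kappa(a_i,a_j)$ holds at $v$, and hence at $w$. Since $\alpha$ is a positive combination of its literals, $\alpha(a_1,\dots,a_r)$ holds at $w$.

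For (ii), let $\gamma$ have a model with domain $D$. Place this model at every world of the universal frame on $D^r$, and interpret $A_i$ at $(a_1,\dots,a_r)$ as $\{a_i\}$.
\end{proof}

Goldfarb~\cite{G84} proved that satisfiability is undecidable for the G\"odel class with equality, even with only unary and binary predicate symbols.

\begin{corollary}\label{cor:eq}
For every $\bfL$ in the modal cube, satisfiability with respect to $\QLdec$ is undecidable for $\QMLtwo$ extended by equality.
\end{corollary}

Proposition~\ref{prop:godel} also shows that the case $m=1$ of Theorem~\ref{thm:fmp} already contains G\"odel's finite model theorem~\cite{G33} for the equality-free class, over unary and binary predicate symbols.

\section{Logics over transitive, Euclidean or symmetric frames}\label{sec:frames}

\subsection{The two-variable fragment}

\begin{theorem}\label{thm:cube}
Let $\bfL$ belong to the modal cube. Satisfiability of $\QMLtwo$-formulas with respect to $\QLdec$ is decidable if and only if $\bfL\in\{\K,\mathbf D,\mathbf T\}$.
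\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that the frames for $\bfL$ are all symmetric, all transitive or all Euclidean. On a symmetric frame, decreasing and expanding models coincide. So the first case follows from the theorem of~\cite{KKZ05} quoted in the introduction.

For the other cases we encode a tiling system. Two symbols $N$ and $O$ simulate a next-time operator, in the manner of the staircases of~\cite{HK15}. Let $\zeta$ be the conjunction of $\forall x\bigvee_tC_t(x)$ and
\begin{align}
&\exists x\big(N(x)\land\D O(x)\big),\label{eq:t1}\\
&\forall x\exists y\,S(x,y)\ \land\ \forall x\forall y\big(\D S(x,y)\to S(x,y)\big),\label{eq:t2}\\
&\forall x\forall y\,\neg\big(S(x,y)\land C_s(x)\land C_t(y)\big)&&\text{for }(s,t)\notin\mathsf H,\label{eq:t3}\\
&\forall x\forall y\,\neg\big(N(x)\land C_s(y)\land\D(O(x)\land C_t(y))\big)&&\text{for }(s,t)\notin\mathsf V.\label{eq:t4}
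\end{align}
We claim that $\D(\zeta\land\Box\zeta)$ is satisfiable if and only if there is a tiling.

\begin{itemize}
\item[($\Rightarrow$)] Let $\zeta\land\Box\zeta$ hold at a world $w_0$ that has a predecessor. Then $w_0RuRv$ implies $w_0Rv$. This is clear for transitive frames. In a Euclidean frame we obtain in turn $w_0Rw_0$, $uRw_0$ and $w_0Rv$. Hence $\zeta$ holds at every world reachable from $w_0$.

By~\eqref{eq:t1}, there are worlds $w_0Rw_1Rw_2\cdots$ and objects $b_j$ such that $N(b_j)$ holds at $w_j$ and $O(b_j)$ holds at $w_{j+1}$. Fix $q\in\mathbb N$. By~\eqref{eq:t2}, there are $a_0,\dots,a_q\in\dom(w_q)$ with $S(a_i,a_{i+1})$ at $w_q$ for $i<q$. These objects exist at every $w_j$ with $j\le q$, and form an $S$-chain there too, again by~\eqref{eq:t2}. For $i,j\le q$, let $\tau(i,j)$ be any $t$ such that $C_t(a_i)$ holds at $w_j$. The horizontal constraints follow from~\eqref{eq:t3}. The vertical ones follow from~\eqref{eq:t4} at $w_j$, with $x=b_j$ and $y=a_i$. Thus every finite square can be tiled.

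\item[($\Leftarrow$)] Given a tiling $\tau$, take the universal frame on $\mathbb N$ with constant domain $\mathbb N$. At the world $j$, interpret $S$ as the successor relation, $N$ as $\{j\}$, $O$ as $\{j-1\}\cap\mathbb N$, and $C_t$ as $\{i:\tau(i,j)=t\}$. Then $\zeta$ holds at every world.\qedhere
\end{itemize}
\end{proof}

\subsection{The guarded fragment}

In this subsection we allow equality, any number of variables, and predicate symbols of any arity. A \emph{guard} is an atom, possibly preceded by diamonds. A formula is \emph{guarded} if its quantifiers occur only in the form $\exists\bar z(\alpha\land\psi)$, where $\alpha$ is a guard containing $\bar z$ and all free variables of $\psi$. The use of $\D$ is unrestricted. This extends the guarded fragment of~\cite{ABN98}. Modal guards let us say that a relation is rigid, and~\eqref{eq:t4} is the only part of $\zeta$ that is not guarded, up to trivial rewriting.

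\begin{theorem}\label{thm:guarded}
For $\bfL\in\{\mathbf{K4},\mathbf{D4},\mathbf{S4}\}$, satisfiability of guarded sentences with respect to $\QLdec$ is decidable.
\end{theorem}

Histories now have unbounded length. However, transitivity lets us delete entries from a history, so the histories realised in a model are closed under taking subwords. We combine this observation with the step-by-step construction of guarded models from~\cite{ABN98}. Well-quasi-orders were used for \emph{expanding} products in~\cite{GKWZ06}.

Let $\nu$ be the valid sentence $\exists x(x=x\land x=x)$. It is enough to treat $\mathbf{K4}$. For $\mathbf{D4}$, add the conjunct $\D\nu\land\Box\D\nu$. For $\mathbf{S4}$, use the translation $(\cdot)^+$ of Section~\ref{sec:main}, leaving guards in place as follows: $\exists\bar z(\alpha\land\psi)$, where $\alpha$ is an atom $\alpha_0$ preceded by at least one diamond, becomes $\exists\bar z(\alpha_0\land\psi^+)\lor\exists\bar z(\D\alpha_0\land\psi^+)$. The result is guarded, and it holds in a transitive model exactly where the original formula holds in the reflexive closure.

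Fix a guarded sentence $\phi$. Let $\Sigma$ be the set of subformulas of $\phi$ and $\nu$, treating each block $\exists\bar z$ as one quantifier, and let $r$ be the number of variables in $\Sigma$. For a finite, possibly empty, set $A$, an \emph{$A$-instance} is a pair $\psi[g]$ with $\psi\in\Sigma$ and $g\colon\fv(\psi)\to A$. We tacitly restrict $g$ when passing to a formula with fewer free variables. An \emph{$A$-type} is a set $t$ of $A$-instances such that:
\begin{enumerate}[label=\textbf{(tp\arabic*)},leftmargin=4em]
\item membership in $t$ respects $\neg$ and $\land$, and $\nu\in t$;
\item $(z=z')[g]\in t$ if and only if $g(z)=g(z')$, and membership of $P(\bar z)[g]$ depends only on $P$ and $g(\bar z)$;
\item if $\exists\bar z\,\xi\in\Sigma$ and $\xi[g]\in t$, then $(\exists\bar z\,\xi)[g]\in t$.
\end{enumerate}
An \emph{$A$-history} is a non-empty word $t_0\cdots t_k$ of $A$-types such that, for $\D\psi\in\Sigma$ and $i<k$,
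\begin{equation}\label{eq:hist}
\psi[g]\in t_{i+1}\ \text{ or }\ (\D\psi)[g]\in t_{i+1}\quad\Longrightarrow\quad(\D\psi)[g]\in t_i.
\end{equation}
For $B\subseteq A$, keeping only the $B$-instances in each letter of an $A$-history $h$ gives a $B$-history $h|B$.

Let $\W_0$ be the set of all $A$-histories with $A\subseteq\{1,\dots,r\}$, where each letter also records $A$. This is a regular language over a finite alphabet. By a \emph{subword} we mean a non-empty subsequence, so $\W_0$ is closed under subwords. A history $h\in\W_0$ with last letter $t$ is \emph{supported} by a language $\W\subseteq\W_0$ if the following hold, where $B$ denotes the range of $g$:
\begin{enumerate}[label=\textbf{(s\arabic*)},leftmargin=4em]
\item for each $(\D\psi)[g]\in t$, there is a $B$-type $t'$ with $\psi[g]\in t'$ and $(h|B)\,t'\in\W$;
\item for each $(\exists\bar z\,\xi)[g]\in t$, there is an $A'$-history $h'\in\W$ with $B\subseteq A'$ and $h'|B=h|B$, whose last letter contains $\xi[g']$ for some extension $g'$ of $g$.
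\end{enumerate}
We call $\W$ \emph{self-supporting} if it is closed under subwords and supports all its members.

\begin{lemma}\label{lem:lang}
The sentence $\phi$ is satisfiable in a transitive decreasing model if and only if some self-supporting language contains a one-letter word $t$ with $\phi\in t$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Let $\M$ be such a model. For each chain $w_0R\cdots Rw_k$, each $A\subseteq\{1,\dots,r\}$ and each injection $\iota\colon A\to\dom(w_k)$, put into $\W$ the word with letters
\[
t_i=\{\psi[g]:\M,w_i\models^{\iota\circ g}\psi\}.
\]
Since $\M$ is transitive and decreasing, these words are histories and $\W$ is closed under subwords. For (s1), extend the chain by a witnessing world and restrict $\iota$ to $B$. For (s2), a witnessing assignment takes at most $r$ values, and these include $\iota(B)$. So the restriction of $\iota$ to $B$ extends to an injection whose image contains them all.

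\smallskip
($\Leftarrow$) We build a tree and a set of cells in stages. A \emph{cell} $(u,A,h)$ consists of a node $u$, a finite set $A$ of objects, and an $A$-history $h$ with one letter for each node from the root to $u$. We require $h$ to be a member of $\W$ up to a bijective renaming of $A$. Let $\dom(u)$ be the union of the sets of the cells at $u$. A set is \emph{covered} at $u$ if it is contained in the set of a single cell at $u$. We maintain three conditions:
\begin{enumerate}[label=\textbf{(c\arabic*)},leftmargin=4em]
\item every node has a cell, and if $(u,A,h)$ is a cell, then each ancestor of $u$ has a cell consisting of $A$ and the corresponding prefix of $h$;
\item cells $(u,A,h)$ and $(u,A',h')$ satisfy $h|(A\cap A')=h'|(A\cap A')$;
\item if $E$ is covered at $u$, $v$ is a descendant of $u$, and $E\subseteq\dom(v)$, then $E$ is covered at $v$.
\end{enumerate}
Start with a root and one cell, whose history is the given word $t$. Given a cell $(u,A,h)$ and an instance in its last letter whose assignment has range $B$, we make one of two extensions.
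\begin{itemize}
\item[--] For $(\D\psi)[g]$, add a new child $v$ of $u$ and the cell $(v,B,(h|B)\,t')$ given by (s1).
\item[--] For $(\exists\bar z\,\xi)[g]$, add the cell $(u,A',h')$ given by (s2), using fresh objects for $A'\setminus B$.
\end{itemize}
In both cases we also add the prefix cells required by (c1). These are cells because $\W$ is closed under subwords.

A new cell at an old node meets any old cell there within $B$. On $B$ it agrees with the old cell with set $A$ given by (c1). So (c2) is preserved. For (c3), let $E$ be covered at $u'$ and contained in the domain of a descendant $v'$. If $v'$ is new, then its whole domain is covered. If $E$ contains a fresh object, then $E\subseteq A'$, and $v'$ has a cell with set $A'$. Otherwise, since $B\subseteq A$, the set $E$ was already covered at $u'$ and contained in $\dom(v')$ before the extension. So (c3) is preserved.

Carry out the extensions in an order that eventually treats every such instance in every cell. Conditions (c1)--(c3) hold in the limit. Let $R$ be the proper descendant relation. The domains are decreasing by (c1), and non-empty because every type contains $\nu$. If the range of $g$ is covered at $u$, say that $\psi[g]$ is \emph{asserted} at $u$ when it lies in the last letter of a cell at $u$ covering that range. By (c2), the choice of cell does not matter. Put
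\[
\I(u,P)=\{g(\bar z):P(\bar z)[g]\text{ is asserted at }u\}.
\]

We show by induction on $\psi\in\Sigma$ that, whenever the range of $g\colon\fv(\psi)\to\dom(u)$ is covered at $u$, the formula $\psi$ is true at $u$ under $g$ if and only if $\psi[g]$ is asserted there. Atoms and Boolean connectives are handled by (tp2) and (tp1). Asserted existential and diamond instances are true because of the extensions. Two implications remain.
\begin{itemize}
\item[--] Suppose that $\exists\bar z(\alpha\land\xi)$ is true at $u$, with witnessing assignment $g'$. The atom of the guard $\alpha$ is true under $g'$ at $u$ or at a descendant of $u$. The range of $g'$ is covered at that node; for an equality atom it is a single object. By (c1), it is covered at $u$. So $(\alpha\land\xi)[g']$ is asserted at $u$ by induction, and (tp3) applies.
\item[--] Suppose that $\D\xi$ is true at $u$ under $g$, with witnessing world $v$. By (c3), the range of $g$ is covered at $v$. So $\xi[g]$ is asserted at $v$ by induction. By~\eqref{eq:hist} and (c1), $(\D\xi)[g]$ is asserted at $u$.
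\end{itemize}
Hence $\phi$ is true at the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarded}]
Let $\W_{i+1}$ consist of the words in $\W_i$ all of whose subwords, including the word itself, are supported by $\W_i$. By induction, each $\W_i$ is closed under subwords and contains every self-supporting language.

An automaton for $\W_{i+1}$ can be computed from one for $\W_i$. Indeed, the supported histories are obtained by Boolean operations, tests on the last letter, right quotients by a letter, and images and inverse images under the letter-to-letter maps $h\mapsto h|B$. Also, the words having a subword in a given regular language form an effectively regular language.

By Higman's lemma~\cite{Hi52}, a descending sequence of subword-closed languages over a finite alphabet is eventually constant. So we can compute an $i$ with $\W_{i+1}=\W_i$. This is the greatest self-supporting language, and by Lemma~\ref{lem:lang} it remains to inspect its one-letter words.
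\end{proof}

\section{Applications to three-dimensional propositional modal logics}\label{sec:prod}

Hirsch, Hodkinson and Kurucz~\cite{HHK02} proved that every modal logic between $\K\times\K\times\K$ and $\Sfive\times\Sfive\times\Sfive$ is undecidable. This includes $\K\times\Sfive\times\Sfive$, whose decreasing version we now consider.

A \emph{decreasing product frame} is given by a frame $(W,R)$ and non-empty sets $U_w,V_w$, for $w\in W$, such that $U_v\subseteq U_w$ and $V_v\subseteq V_w$ whenever $wRv$. Its points are the triples $(w,a,b)$ with $a\in U_w$ and $b\in V_w$. Among these points, $\D_0$ moves the first coordinate along $R$, while $\D_1$ and $\D_2$ change the second and third coordinates freely. Each operator keeps the other two coordinates fixed. Write $\K\times^{\mathit{dec}}(\Sfive\times\Sfive)$ for the logic of all such frames.

\begin{corollary}
The satisfiability problem for $\K\times^{\mathit{dec}}(\Sfive\times\Sfive)$ is \NExpTime-complete. Every satisfiable formula is satisfiable in a decreasing product frame of exponential size.
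\end{corollary}

\begin{proof}
Hardness is inherited from $\Sfive\times\Sfive$~\cite{M99}. For the upper bound, let $(\cdot)^\dagger$ commute with Boolean connectives and satisfy
\begin{align*}
p_i^\dagger&=P_i(x,y),&(\D_0\psi)^\dagger&=\D\big(U(x)\land V(y)\land\psi^\dagger\big),\\
(\D_1\psi)^\dagger&=\exists x\big(U(x)\land\psi^\dagger\big),&(\D_2\psi)^\dagger&=\exists y\big(V(y)\land\psi^\dagger\big).
\end{align*}
Consider a decreasing model in which the extensions $U_w,V_w$ of $U,V$ also decrease along $R$. The worlds where both are non-empty carry a decreasing product frame, on which we interpret $p_i$ by $P_i$. By induction, $\psi$ holds at a point $(w,a,b)$ if and only if $\psi^\dagger$ holds at $w$ of $a,b$. Every model on a decreasing product frame arises in this way, with $\dom(w)=U_w\cup V_w$.

So, if $\phi$ is satisfiable and $m=\md(\phi^\dagger)$, then
\[
U(x)\land V(y)\land\phi^\dagger\land\bigwedge_{k<m}\Box^k\forall x\big((\D U(x)\to U(x))\land(\D V(x)\to V(x))\big)
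\]
is satisfiable with respect to $\QKdec$. Theorem~\ref{thm:fmp} gives it a tree model of exponential size and depth at most $m$. In that model $U$ and $V$ decrease along every edge, so it yields a decreasing product model of $\phi$ of exponential size. Such a model can be guessed and checked in exponential time.
\end{proof}

\section{Discussion}\label{sec:disc}

The undecidability proofs for constant and expanding domains use a world to store an object, which frees a variable for reuse. They then apply a universal statement to all the remaining objects. Over decreasing domains a world can still store objects, as Proposition~\ref{prop:godel} shows. However, a modal operator can carry only two specified objects into that world, and the model is free to choose the others. Lemma~\ref{lem:small} exploits this freedom. Counting and equality can take it away by making witnesses unique. Transitivity gets round it in another way: objects chosen at the end of a long chain must exist all along that chain.

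Our algorithm for the guarded fragment terminates by Higman's lemma, and we have no elementary bound for it.

\begin{question}
What is the complexity of the guarded fragment over transitive frames with decreasing domains?
\end{question}

The reduction in Theorem~\ref{thm:count} uses unguarded quantification, so some counting may still be possible without monodicity.

\begin{question}
Is the guarded two-variable fragment with counting, where counting quantifiers must have binary atomic guards, decidable with respect to $\QKdec$?
\end{question}

Finally, the triguarded fragment~\cite{KRS26} combines classical two-variable and guarded quantification.

\begin{question}
Does the modal extension of the equality-free triguarded fragment have the finite model property with respect to $\QKdec$?
\end{question}

\end{document}
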